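\documentclass{article}

\usepackage{amsfonts, amsmath, amsthm}
\usepackage{algorithm}
\usepackage[margin=2.4cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\reals}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\dom}{dom}

\title{A Short Convergence Proof of the Stochastic Universal Gradient Method for Regularized H\"older Continuous Finite Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The stochastic universal gradient method of Shi and Liu minimizes a regularized finite sum of convex functions from the class $C^{1,v}(\reals^p)$. Their main theorem gives a linear rate, up to a prescribed accuracy, when the regularizer is strongly convex. We derive this rate from two inequalities for a single number, the error of the current model at the solution. The proof keeps no record of past iterates and uses no smoothness of the model error. Under the assumptions of the original proof, it yields the printed bound, with smaller constants, whenever the printed rate is at most one. Without these restrictions the printed bound needs two corrections. We prove the corrected bound for all admissible parameters, and give a counterexample for each correction.
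\end{abstract}

\section{Introduction and problem statement}

Incremental gradient methods are attractive in large scale learning because each step looks at only one sample. For smooth strongly convex sums, SAG~\cite{sag}, MISO~\cite{mairal13,mairal15} and Finito~\cite{finito} converge linearly. Qian et al.~\cite{qian} analyze MISO with long steps and minibatches. Latafat et al.~\cite{latafat} extend it to relatively smooth losses by means of a Bregman--Moreau envelope. Zhu, Heath and Mitra~\cite{zhu} give a short common analysis of SAG, SAGA and IAG.

These results require ordinary or relative smoothness. Here the problem is
\begin{equation}\label{eq:problem}
\minimize_{x\in\reals^p}\ f(x):=g(x)+h(x),\qquad g(x):=\frac1n\sum_{i=1}^n g_i(x),
\end{equation}
where the convex losses $g_i:\reals^p\to\reals$ only satisfy
\begin{equation}\label{eq:holder}
\|\nabla g_i(x)-\nabla g_i(y)\|_*\le M_v\|x-y\|^v
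\end{equation}
for some $v\in[0,1]$. When $v=0$, the symbol $\nabla g_i$ stands for an arbitrary subgradient. The regularizer $h$ is proper, closed and $\mu_h$-strongly convex. We write $x^*$ for the solution and $f^*=f(x^*)$.

Building on Nesterov's universal methods~\cite{nesterov15}, Shi and Liu~\cite{shiliu} introduced the stochastic universal gradient (SUG) method for Problem~\eqref{eq:problem}. It depends on an accuracy $\epsilon>0$, a prox-function $d$ whose gradient has H\"older constant $M_d$, and weights $M_k^i\le M$. Their main result~\cite[Theorem~3.1]{shiliu} is the estimate
\begin{equation}\label{eq:printed}
\E[f(x^k)]-f^*\le M\rho^{k-1}\|x^*-x^0\|^2+\frac{3\epsilon}{4n\mu_h}\,\frac{1-\rho^{k-1}}{1-\rho}+\frac{3\epsilon}{4},
\qquad \rho=\frac{M}{n\mu_h}+1-\frac1n .
\end{equation}
We read the statement as its proof requires: $\mu_h>0$, the sampling is uniform, and the bounds on the initial weights apply to the later ones too. Even so, \eqref{eq:printed} is not true in the generality in which it is printed, for two reasons.
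\begin{itemize}
\item It does not involve $M_d$. The proof in~\cite{shiliu} tacitly bounds the smoothness constant of each surrogate by $M$, which amounts to
\begin{equation}\label{eq:tacit}
M_dM_k^i\le M\quad\text{for all weights } M_k^i.
\end{equation}
This is automatic in the Euclidean setting, where $M_d=1$.
\item A factor $M$ in the middle term is lost in the last step of that proof.
\end{itemize}
Theorem~\ref{thm:main} below is the corrected estimate. It assumes neither~\eqref{eq:tacit} nor any bound on $\rho$. Under~\eqref{eq:tacit} it implies~\eqref{eq:printed} exactly as printed for all $\rho\le1$, and so in every case where~\eqref{eq:printed} asserts a linear rate.

The closest earlier arguments are the original one~\cite[Appendix~C]{shiliu} and Mairal's proof for MISO~\cite[Proposition~6.2]{mairal13}, which concerns the smooth case. Both record the point at which each surrogate was built and bound the surrogate's error through the smoothness of that error. They then derive a recursion for the distances from the $n$ recorded points to $x^*$, and convert the distances back into function values. We dispense with these steps by running the recursion on
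\[
D_k=G^k(x^*)-g(x^*),
\]
where $G^k$ is the current model of $g$. This number bounds the optimality gap of the next iterate directly, and convexity of the losses controls its change. The H\"older condition~\eqref{eq:holder} is used only once. From the earlier proofs we keep the use of quadratic growth for both the model and the objective. Evaluating a model at $x^*$ is a standard device in the theory of estimate sequences~\cite{nesterov04,kulunchakov}, and also appears in stochastic majorization-minimization~\cite{mairalsmm}. Our observation is that for SUG this value satisfies a recursion by itself.

Section~\ref{sec:sug} recalls the method and states the results, and Section~\ref{sec:conclusions} concludes. The proofs and the two counterexamples are in the Appendix. The regret bounds of~\cite{shiliu} concern other algorithms and are not discussed.

\subsection{Notations and lemmas}

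Throughout, $\|\cdot\|$ is a norm on $\reals^p$ and $\|\cdot\|_*$ is its dual. A function $\phi$ is \emph{$\mu$-strongly convex} if
\begin{equation}\label{eq:sc}
\phi(sx+(1-s)y)\le s\phi(x)+(1-s)\phi(y)-\frac{\mu}{2}s(1-s)\|x-y\|^2\qquad(0<s<1).
\end{equation}
Adding a convex function preserves this property. The \emph{prox-function} $d:\reals^p\to\reals$ is differentiable and $1$-strongly convex, and its \emph{Bregman distance} is
\[
\xi(y,x):=d(x)-d(y)-\langle\nabla d(y),x-y\rangle\ \ge\ \tfrac12\|x-y\|^2 .
\]
As in~\cite{shiliu}, we assume that for some exponent $\alpha$,
\begin{equation}\label{eq:d}
\|\nabla d(x)-\nabla d(y)\|_*\le M_d\|x-y\|^\alpha .
\end{equation}
Integration along a segment of length $t=\|x-y\|$ gives $t^2/2\le\xi(y,x)\le M_dt^{1+\alpha}/(1+\alpha)$. Since $t>0$ is arbitrary, $\alpha$ must equal $1$, and therefore
\begin{equation}\label{eq:xi}
\xi(y,x)\le\frac{M_d}{2}\|x-y\|^2 .
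\end{equation}
Finally, put $\gamma:=(2/\epsilon)^{\frac{1-v}{1+v}}M_v^{\frac{2}{1+v}}$. A quotient $(1-q^{k-1})/(1-q)$ means $k-1$ when $q=1$.

Two elementary facts are needed. The first comes from~\cite{devolder,nesterov15} and the second is classical. Both are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:upper}
If $L\ge\gamma$, then $g_i(x)\le g_i(y)+\langle\nabla g_i(y),x-y\rangle+L\xi(y,x)+\epsilon/4$ for all $x,y$.
\end{lemma}

\begin{lemma}\label{lem:growth}
If $y$ minimizes a proper $\mu$-strongly convex function $\phi$, then $\phi(y)+\frac{\mu}{2}\|x-y\|^2\le\phi(x)$ for all $x$.
\end{lemma}

\section{Stochastic Universal Gradient Method}\label{sec:sug}

The method stores one surrogate for each loss. At every step it minimizes their regularized average and rebuilds one of them at the new point.

\begin{algorithm}[H]
\caption{SUG (Shi and Liu~\cite{shiliu})}\label{alg:sug}

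\textbf{Input}: $x^0\in\dom h$ and the surrogates $g_i^0(x)=g_i(x^0)+\langle\nabla g_i(x^0),x-x^0\rangle+M_0^i\xi(x^0,x)$, $1\le i\le n$.

1: \textbf{for} $k=0,1,2,\ldots$ \textbf{do}

2: Put $G^k=\frac1n\sum_{i=1}^n g_i^k$ and $x^{k+1}=\arg\min_x\,[G^k(x)+h(x)]$.

3: Draw $j$ uniformly from $\{1,\ldots,n\}$, independently of the past. Keep $g_i^{k+1}=g_i^k$ for $i\ne j$, and set
\[
g_j^{k+1}(x)=g_j(x^{k+1})+\langle\nabla g_j(x^{k+1}),x-x^{k+1}\rangle+M_{k+1}^j\xi(x^{k+1},x).
\]

4: \textbf{end for}
\end{algorithm}

\subsection{Convergence Analysis of SUG}

\begin{theorem}\label{thm:main}
Assume~\eqref{eq:holder} and~\eqref{eq:d}, let $\mu_h>0$, and let all weights satisfy $\gamma\le M_k^i\le M$. Let $K$ be any constant with $K\ge\frac12M_dM_k^i$ for all weights, for instance $K=\frac12M_dM$. Then for every $k\ge1$,
\begin{equation}\label{eq:main}
\E[f(x^k)]-f^*\le K\sigma^{k-1}\|x^*-x^0\|^2+\frac{\epsilon}{4}\left(\frac{K}{n\mu_h}\,\frac{1-\sigma^{k-1}}{1-\sigma}+1\right),
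\qquad \sigma=\frac{K}{n\mu_h}+1-\frac1n .
\end{equation}
\end{theorem}

Three comments explain the scope of the theorem.
\begin{itemize}
\item Under~\eqref{eq:tacit}, or just $M_dM_k^i\le2M$, one may take $K=M$ and $\sigma=\rho$. This gives~\eqref{eq:printed} for every $\rho$, with the lost factor $M$ restored and with $\epsilon/4$ in place of $3\epsilon/4$.
\item The weights may be chosen adaptively, using the past and the sampled index.
\item If~\eqref{eq:d} is imposed only on a bounded $\dom h$, exponents $\alpha<1$ become possible. The computation behind Lemma~\ref{lem:upper} then gives $M_k^i\xi(y,x)\le K\|x-y\|^2+\eta$ on $\dom h$, for any $\eta>0$ and a suitable $K$. Our proof, applied to $D_k-\eta$, gives~\eqref{eq:main} with $\epsilon/4+\eta$ in place of $\epsilon/4$.
\end{itemize}

The choice $K=M/2$ recovers the printed estimate, and shows that its middle term is not needed when $\rho\le1$.

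\begin{corollary}\label{cor:printed}
In the setting of Theorem~\ref{thm:main}, assume~\eqref{eq:tacit} and $\rho\le1$. Then for every $k\ge1$,
\[
\E[f(x^k)]-f^*\le\frac M2\Bigl(\min\Bigl\{\rho,\,1-\frac1{2n}\Bigr\}\Bigr)^{k-1}\|x^*-x^0\|^2+\frac{\epsilon}{2}.
\]
In particular, \eqref{eq:printed} holds.
\end{corollary}

Thus the expected gap is at most $\epsilon$ once $k\ge1+2n\log(M\|x^*-x^0\|^2/\epsilon)$. For such $k$ and any $\delta\in(0,1)$, Markov's inequality gives $f(x^k)-f^*\le\epsilon/\delta$ with probability at least $1-\delta$.

The condition $\rho\le1$ forces $\gamma\le\mu_h$, which bounds $\epsilon$ from below when $v<1$. For constant Euclidean weights, the same proof reaches every accuracy if one also counts the curvature of the surrogates, as Mairal~\cite{mairal13} does in the smooth case.

\begin{corollary}\label{cor:all}
In the setting of Theorem~\ref{thm:main}, let the norm be Euclidean, let $d=\frac12\|\cdot\|^2$, and let all weights equal $M$. Then for every $k\ge1$,
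\[
\min_{1\le l\le k}\E[f(x^l)]-f^*\le\frac M2\Bigl(1-\frac{\mu_h}{n(M+\mu_h)}\Bigr)^{k-1}\|x^*-x^0\|^2+\frac{\epsilon}{4}.
\]
\end{corollary}

\section{Conclusions}\label{sec:conclusions}

The linear rate of SUG has a simple cause. A model that is accurate at the solution has its minimizer near the solution, and a surrogate built near the solution cannot overshoot there by much. The proof applies to any convex surrogates that majorize the losses up to a constant and overshoot at $x^*$ at most quadratically. We have not determined the exact range of $M_d$ and $\rho$ in which the uncorrected estimate~\eqref{eq:printed} remains true.

\appendix
\section*{Appendix}

Appendices~\ref{app:lemmas} and~\ref{app:main} make up the whole proof of the theorem. The remaining two treat the corollaries and the counterexamples.

\section{Proof of Lemmas~\ref{lem:upper} and~\ref{lem:growth}}\label{app:lemmas}

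Let $t=\|x-y\|$. Integrating~\eqref{eq:holder} along the segment from $y$ to $x$ and applying the weighted arithmetic-geometric mean inequality, we get
\[
g_i(x)-g_i(y)-\langle\nabla g_i(y),x-y\rangle\le\frac{M_vt^{1+v}}{1+v}
=\frac{(\gamma t^2)^{\frac{1+v}{2}}(\epsilon/2)^{\frac{1-v}{2}}}{1+v}
\le\frac{\gamma t^2}{2}+\frac{1-v}{1+v}\cdot\frac{\epsilon}{4}.
\]
Since $t^2/2\le\xi(y,x)$, Lemma~\ref{lem:upper} follows.

For Lemma~\ref{lem:growth}, bound the left side of~\eqref{eq:sc} from below by $\phi(y)$, subtract $(1-s)\phi(y)$, divide by $s$, and let $s\to0$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put
\[
D_k=G^k(x^*)-g(x^*)=\frac1n\sum_{i=1}^n\bigl[g_i^k(x^*)-g_i(x^*)\bigr],\qquad r_k=\|x^k-x^*\| .
\]
Lemma~\ref{lem:upper} gives $f\le G^k+h+\epsilon/4$. Use this at $x^{k+1}$ and apply Lemma~\ref{lem:growth} to $G^k+h$:
\begin{equation}\label{eq:one}
f(x^{k+1})-f^*+\frac{\mu_h}{2}r_{k+1}^2\le G^k(x^*)+h(x^*)-f^*+\frac{\epsilon}{4}=D_k+\frac{\epsilon}{4}.
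\end{equation}
By Lemma~\ref{lem:growth} for $f$, the left side is at least $\mu_hr_{k+1}^2$.

Let $\E_k$ denote expectation conditional on the history up to the computation of $x^{k+1}$. In Step~3, each term of the sum defining $D_k$ survives with probability $1-1/n$. The one new term is at most $M_{k+1}^j\xi(x^{k+1},x^*)\le Kr_{k+1}^2$, by convexity of $g_j$ and~\eqref{eq:xi}. Hence
\begin{equation}\label{eq:two}
\E_k[D_{k+1}]\le\Bigl(1-\frac1n\Bigr)D_k+\frac Kn r_{k+1}^2\le\sigma D_k+\frac{K\epsilon}{4n\mu_h}.
\end{equation}
The same bound on new terms gives $D_0\le Kr_0^2$. Taking expectations and iterating,
\[
\E[D_{k-1}]\le K\sigma^{k-1}r_0^2+\frac{K\epsilon}{4n\mu_h}\,\frac{1-\sigma^{k-1}}{1-\sigma}.
\]
Since $f(x^k)-f^*\le D_{k-1}+\epsilon/4$ by~\eqref{eq:one}, this proves~\eqref{eq:main}. \qed

\section{Proof of Corollaries~\ref{cor:printed} and~\ref{cor:all}}

For Corollary~\ref{cor:printed}, take $K=M/2$. The condition $\rho\le1$ says that $K/\mu_h\le1/2$. So $\sigma\le\min\{\rho,1-\frac1{2n}\}$, and the parenthesis in~\eqref{eq:main} is at most $\frac1{2n}\cdot2n+1=2$.

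For Corollary~\ref{cor:all}, again take $K=M/2$. Now $G^l+h$ is $(M+\mu_h)$-strongly convex, so~\eqref{eq:one} holds with $M+\mu_h$ in place of $\mu_h$. We may assume that $\E[f(x^l)]-f^*\ge\epsilon/4$ for $1\le l\le k$, since otherwise the claim is immediate. Then $\frac{M+\mu_h}{2}\E[r_{l+1}^2]\le\E[D_l]$ for $0\le l<k$, and the first inequality in~\eqref{eq:two} gives
\[
\E[D_{l+1}]\le\Bigl(1-\frac{\mu_h}{n(M+\mu_h)}\Bigr)\E[D_l].
\]
Combine this with $D_0\le\frac M2r_0^2$ and $f(x^k)-f^*\le D_{k-1}+\epsilon/4$. \qed

\section{Some counterexamples}

These examples show that~\eqref{eq:printed} can fail if either extra assumption of Corollary~\ref{cor:printed} is dropped. Both satisfy the printed hypotheses of~\cite[Theorem~3.1]{shiliu}. In both, $n=1$, the norm is Euclidean, and all weights equal $M$.

\subsection{The constant of the prox-function}

On $\reals^2$, take $g=0$, $h(x)=8\|x\|^2$ and $d(x)=8x_1^2+\frac12x_2^2$. Let $v=1$, $M_v=\frac12$, $M=\epsilon=1$ and $x^0=(1,0)$. Then $x^*=0$, $\rho=1/16$ and $x^1=(\frac12,0)$. So $f(x^1)-f^*=2$, whereas the right side of~\eqref{eq:printed} at $k=1$ equals $7/4$.

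\subsection{The factor in the middle term}

Here $d=\frac12\|\cdot\|^2$, so~\eqref{eq:tacit} holds, but $\rho$ will be large. We adapt the last-iterate construction of Harvey, Liaw, Plan and Randhawa~\cite{harvey}. Choose $p$ with $\sum_{j=1}^p1/j>60$. Let $e_1,\ldots,e_p$ be the standard basis, put $e_{p+1}=0$, and define
\[
c_j=\frac1{2(p+1-j)},\qquad a_i=\sum_{j<i}c_je_j-e_i,\qquad
g(x)=\max\{0,\langle a_1,x\rangle,\ldots,\langle a_{p+1},x\rangle\}.
\]
Since $\|a_i\|^2\le1+\pi^2/24<2$, condition~\eqref{eq:holder} holds with $v=0$ and $M_v=3$. Take $\epsilon=20$ and $M=1>\gamma=0.9$. Let $h=\frac{\mu_h}{2}\|\cdot\|^2$ and $x^0=x^*=0$, so that $f^*=0$.

If the first $k$ coordinates of $x$ are positive and the others vanish, where $0\le k\le p$, then $\langle a_{k+1},x\rangle$ attains the maximum defining $g(x)$. At such points choose $\nabla g(x)=a_{k+1}$. As long as $x^k$ has this form, the SUG step is
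\[
x^{k+1}=\frac{x^k-a_{k+1}}{1+\mu_h}.
\]
This recursion always gives $x^k_j=0$ for $j>k$. At $\mu_h=0$ it gives $x^k_j=1-(k-j)c_j\ge\frac12$ for $j\le k\le p$, whence $g(x^p)\ge\frac12\sum_jc_j>15$. By continuity, we can fix a small $\mu_h>0$ for which these coordinates remain positive and $f(x^p)>15$. The recursion then describes the first $p$ steps of SUG.

Now multiply $g$, $h$, $\mu_h$, $M_v$, $M$ and $\epsilon$ by $\lambda>0$. The hypotheses are preserved, and the iterates, $\rho$ and $\epsilon/\mu_h$ do not change. In terms of the unscaled $f$, estimate~\eqref{eq:printed} at $k=p$ reads
\[
\lambda f(x^p)\le C+15\lambda ,
\]
with $C$ independent of $\lambda$. This fails for large $\lambda$.

\end{document}
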